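# On the Hellinger entropy of *k*-fold primitives and the maximum likelihood estimator in submodels of *k*-monotone densities

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case Hellinger bracketing entropy of the $k$-fold primitives of a Hellinger ball of measures on $[0,1]$ is determined, up to constants depending only on the integer $k$. The primitives are allowed to vanish. As an application, take any class of mixing distributions on a compact subinterval of $(0,\infty)$ with Hellinger metric entropy $O(\varepsilon^{-1/s})$. The maximum likelihood estimator over the corresponding $k$-monotone densities has squared Hellinger risk $O\big(n^{-2\alpha/(2\alpha+1)}(\log n)^{k/(2\alpha+1)}\big)$, where $\alpha=s+k$. This rate, logarithm included, is minimax when the square root of the mixing density ranges over a sufficiently large Hölder ball of order $s$.

**Keywords:** bracketing entropy, Hellinger distance, $k$-monotone density, Volterra operator, minimax rate

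**MSC(2020):** 62G07, 62G20, 41A46

## 1 Introduction

The $k$-fold primitive of a finite signed measure $\mu$ on $[0,1]$ is

$$I^k\mu(x)=\frac1{(k-1)!}\int_{[0,x]}(x-y)^{k-1}\,\mu(dy),\qquad k=1,2,\dots$$

We identify a function $f$ with the measure $f\,dx$, and write $I=I^1$ and $I^0f=f$. If $\mu\ge0$, then $x\mapsto I^k\mu(1-x)$ is $k$-monotone. By Williamson's theorem [1], the $k$-monotone densities on $(0,\infty)$ are the mixtures

$$p_G(x)=\int\frac{k(y-x)_+^{k-1}}{y^k}\,G(dy).\tag{1}$$

Any prior knowledge about $G$ singles out a submodel. We ask how the size of this submodel depends on the size of the class of mixing distributions.

Below, measures are finite, and non-negative unless they are called signed. Let $\|\cdot\|$ be the total variation norm and let $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For every Borel set $A$,

$$\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big|\le h(\mu,\nu),\qquad h^2(\mu,\nu)\le\|\mu-\nu\|\le h(\mu,\nu)\big(\|\mu\|^{1/2}+\|\nu\|^{1/2}\big).\tag{2}$$

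A bracket $[\underline f,\overline f]$ is the set of functions lying between $\underline f$ and $\overline f$, and its size is the distance between these two functions. We write $N(\eta,\mathcal F,\rho)$ and $N_{[\cdot]}(\eta,\mathcal F,\rho)$ for the least number of balls of radius $\eta$, and of brackets of size at most $\eta$, needed to cover $\mathcal F$.

Two known estimates will be used. For the class $\mathcal M$ of monotone functions with values in $[0,1]$, and any probability measure $Q$,

$$\log N_{[\cdot]}(\eta,\mathcal M,L^2(Q))\le C\eta^{-1};\tag{3}$$

see [2, Theorem 2.7.5]. For the class $\mathcal M_k^B([0,A])$ of $k$-monotone functions on $[0,A]$ bounded by $B$, Gao and Wellner [3, Theorem 2] proved

$$\log N_{[\cdot]}(\eta,\mathcal M_k^B([0,A]),h)\le C_k(AB)^{1/(2k)}\eta^{-1/k}.\tag{4}$$

Lemma 1 of [3] concerns an arbitrary class of functions. If the class is covered by $e^m$ balls of radius $\varepsilon$ in $L^1$, then its primitives are covered by $e^{Cm}$ brackets of size $\varepsilon/m$ in $L^p(Q)$. Thus integration gains a factor $1/m$ and turns balls into brackets. The Hellinger part of that lemma requires the primitives to exceed a positive constant. This excludes the densities (1) near the end of their support, and (4) needed a further argument specific to the full class.

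Is there a version of the lemma that starts and ends with the Hellinger distance, and assumes no lower bound? There is, but the gain is different. For $0<\varepsilon^2\le\delta\le\infty$, put

$$\mathcal B(\nu;\varepsilon,\delta)=\{\mu:\ h(\mu,\nu)\le\varepsilon,\ \|\mu-\nu\|\le\delta\},\qquad \gamma(m,L)=\frac{\sqrt{\min(m,L)}}{m}.$$

We show in Theorem 3 that, for $m\ge1$ and the worst centre $\nu$, the smallest size of $e^m$ Hellinger brackets covering $I^k\mathcal B(\nu;\varepsilon,\delta)$ is of exact order

$$\varepsilon\,\gamma(m,L)^k,\qquad L=\log(e\delta/\varepsilon^2).$$

So each integration gains only $m^{-1/2}$ while $m\le L$, and gains $\sqrt L/m$ afterwards. For probability measures we can always take $\delta=2\varepsilon$. The logarithm is not an artefact: in Section 4 it appears in the minimax rate of a natural submodel of (1).

The closest earlier results are those of [3]. Entropy bounds for related full shape-constrained classes are given in [4, 5]. Birgé [6] showed that Hellinger rates for smooth densities change when a lower bound is dropped, and Sart [7] gives Hellinger rates under smoothness of the square root for direct observations. Entropy numbers of Volterra operators between fixed weighted spaces are studied by Lifshits and Linde [8]. We borrow from that theory the splitting of the interval by dyadic levels of a weight, and from [3] the idea of covering, integrating and then applying (3). We know of no earlier estimate of the Hellinger gain for an arbitrary class.

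The argument rests on a weighted form of (3). For an increasing function $w:[0,1]\to(0,\infty)$, call the intervals $J_j=\{4^{j-1}\le w<4^j\}$, $j\in\mathbb Z$, its *levels*. For a signed measure $\sigma$, define

$$\|\sigma\|_w^2=\sum_j4^{-j}|\sigma|(J_j)^2,\qquad \mathcal S(w)=\{\sigma:\|\sigma\|_w\le1\}.$$

We shall often use that

$$\gamma(\theta m,KL)\le\theta^{-1}\sqrt K\,\gamma(m,L),\qquad 0<\theta\le1\le K.\tag{5}$$

**Lemma 1.** *Suppose that $w$ has at most $L$ non-empty levels, where $1\le L\le\infty$. For every $m>0$ and every probability measure $Q$ on $[0,1]$, the class $I\mathcal S(w)$ is covered by at most $e^m$ brackets of size $C\gamma(m,L)$ in $L^2(dQ/w)$. The constant $C$ is absolute.*

*Proof.* For $\sigma\in\mathcal S(w)$, let $a_j=2^{-j}|\sigma|(J_j)$ and $\beta_j=\sum_{i\le j}2^{i-j}a_i$. By Young's inequality, $\sum\beta_j^2\le4$. Define $\psi=2^{-j}I\sigma$ on $J_j$. Since $4^j\le4w$ on $J_j$, it suffices to bracket the functions $\psi$ in $L^2(Q)$.

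On $J_j$ we have $|\psi|\le\beta_j$, and $\psi1_{J_j}$ has total variation at most $3\beta_j$ on $\mathbb R$. If $m\le1$, the single bracket $[-2,2]$ is enough.

Let $m>1$. If $m\ge L$, put $\psi'=\psi$. Its variation is at most $3\sum_{J_j\ne\emptyset}\beta_j\le6\sqrt L$. If $m<L$, let $\psi'$ equal $\psi$ on the levels with $\beta_j>m^{-1/2}$, and zero elsewhere. Its variation is at most $3\sqrt m\sum\beta_j^2\le12\sqrt m$.

In both cases $|\psi-\psi'|\le\gamma(m,L)$, and $\psi'$ is the difference of two increasing functions with values in $[0,12\sqrt{\min(m,L)}]$. By (3), all such differences are covered by $e^m$ brackets of size $C\gamma(m,L)$. Widening these brackets by $\gamma(m,L)$ on each side finishes the proof. ∎

## 2 Primitives of a Hellinger ball

In this section constants depend only on $k$, unless stated otherwise.

### 2.1 Repeated integration with a weight

**Lemma 2.** *Let $w:[0,1]\to(0,\infty)$ be increasing, and let $W=I^{k-1}w$. Suppose that, for some $1\le L\le\infty$,*

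$$1+\log\frac{w(2^{-i})}{w(2^{-i-2})}\le(i+1)L,\qquad i=0,1,\dots\tag{6}$$

*Then, for every $m>0$, the class $I^k\mathcal S(w)$ is covered by at most $e^m$ brackets of size $C\gamma(m,L)^k$ in $L^2(dx/W)$.*

*Proof.* We first obtain such brackets on $[1/2,1]$, using only the case $i=0$ of (6). Let $H$ be the power of $4$ with $w(1/4)/4<H\le w(1/4)$. Define

$$v_1=\max(w,H),\qquad v_{l+1}=H+Iv_l.$$

For $l\le k$ we have $H\le v_l\le kw(1)$, so $v_l$ has at most $CL$ non-empty levels. The passage from $w$ to $v_1$ merges the lowest levels into one and leaves the others unchanged. The Cauchy–Schwarz inequality therefore gives $\|\sigma\|_{v_1}\le2\|\sigma\|_w$.

We claim that, for $l\le k$, the class $I^l\mathcal S(w)$ is covered by $e^{lm}$ brackets of size $\eta_l=C_l\gamma(m,L)^l$ in $L^2(dx/v_l)$. For $l=1$ this is Lemma 1.

Assume the claim for $l$, and choose a member $f_0$ of the class in each bracket that contains one. Let $f$ belong to the same bracket as $f_0$. If $J$ is the $j$th level of $v_{l+1}$, then $\int_Jv_l\le4^j$, and so

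$$\Big(\int_J|f-f_0|\Big)^2\le4^j\int_J\frac{(f-f_0)^2}{v_l}.$$

Summing over $j$ gives $\|f-f_0\|_{v_{l+1}}\le\eta_l$. Hence $If\in If_0+\eta_lI\mathcal S(v_{l+1})$, and Lemma 1 proves the claim for $l+1$.

By induction, $v_k\le W+kH$. On $[1/2,1]$ we have $W\ge4^{1-k}H/(k-1)!$, so $v_k\le CW$ there. Replacing $m$ by $m/k$ gives the required brackets on $[1/2,1]$.

Now let $r=2^{-i}$. Put $w_r(z)=w(rz)$, and let $\sigma_r$ be the image of $\sigma|_{[0,r]}$ under $x\mapsto x/r$. Then $\|\sigma_r\|_{w_r}\le\|\sigma\|_w$, and

$$I^k\sigma(rz)=r^{k-1}I^k\sigma_r(z),\qquad W(rz)=r^{k-1}I^{k-1}w_r(z).$$

Apply the first part to $w_r$, with $(i+1)L$ in place of $L$ and $m_i=(3/4)^im/4$ in place of $m$. On $(r/2,r]$ we obtain at most $e^{m_i}$ brackets. By (5), their squared size is at most

$$Cr^k\gamma(m_i,(i+1)L)^{2k}\le C(i+1)^k(8/9)^{ik}\gamma(m,L)^{2k}.$$

These bounds are summable, and $\sum m_i=m$. For all large $i$ only one bracket is used. We join the brackets over $i$, and use any uniform bound at the point $0$. ∎

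### 2.2 The upper bound

Let $m\ge1$. Multiplying all measures by $\varepsilon^{-2}$, we may assume that $\varepsilon=1$. Then $\delta\ge1$ and $L=\log(e\delta)$. Write $\gamma=\gamma(m,L)$, and note that $\gamma\ge1/m$.

By (4), the class $\{I^k\mu:\|\mu\|\le9\}$ is covered by $e^{m/2}$ Hellinger brackets of size $Cm^{-k}$. For $k=1$ this also follows by applying (3) to the square roots. If $\|\nu\|<4$, then by (2) this class contains $I^k\mathcal B(\nu;1,\delta)$, and we are done.

Otherwise, let $x_0=\min\{x:\nu([0,x])\ge4\}$. For $\mu\in\mathcal B(\nu;1,\delta)$, write $\mu=\mu'+\mu''$ for the restrictions to $[0,x_0)$ and $[x_0,1]$, and split $\nu$ in the same way. By (2), $\|\mu'\|\le9$. Thus $I^k\mu'$ lies in one of the brackets just mentioned, say $[\underline f_1,\overline f_1]$.

For the second part, extend the measures by zero beyond $1$ and define

$$w(z)=\min\{\nu([0,x_0+z]),\,4\delta^2\},\qquad0\le z\le1.$$

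Since $4\le w\le4\delta^2$, condition (6) holds with $2L$ in place of $L$. Let $\sigma$ be the translate of $\mu''-\nu''$ by $-x_0$. We claim that

$$\|\sigma\|_w\le4.\tag{7}$$

Let $h_j$ be the Hellinger distance between the restrictions of $\mu$ and $\nu$ to $x_0+J_j$, so that $\sum h_j^2\le1$. If $w<4\delta^2$ throughout $J_j$, then $\nu(x_0+J_j)\le4^j$. By (2),

$$|\sigma|(J_j)\le h_j(2\cdot2^j+1)\le3\cdot2^jh_j.$$

There is at most one other non-empty level. For that level $4^j>4\delta^2$, so it contributes at most $4^{-j}\delta^2\le1/4$ to $\|\sigma\|_w^2$. This proves (7).

Put $\widetilde W(x)=I^{k-1}w(x-x_0)$ for $x\ge x_0$. There we have $I^k\mu''(x)=I^k\nu''(x)+I^k\sigma(x-x_0)$. By (7) and Lemma 2, $I^k\mu''$ lies in one of $e^{m/2}$ brackets $[\underline f_2,\overline f_2]$ with

$$\int_{x_0}^1\frac{(\overline f_2-\underline f_2)^2}{\widetilde W}\,dx\le C\gamma^{2k}.$$

We may take $\underline f_2\ge0$, and $\underline f_2=\overline f_2=0$ on $[0,x_0)$.

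For $x\ge x_0$, (2) gives

$$I\mu(x)\ge\big(\sqrt{I\nu(x)}-1\big)^2\ge I\nu(x)/4\ge w(x-x_0)/4.$$

Integrating $k-1$ times, we get $I^k\mu\ge\widetilde W/4$ on $[x_0,1]$.

Keep only those pairs of brackets that arise from some $\mu$, and add them: $\underline f=\underline f_1+\underline f_2$ and $\overline f=\overline f_1+\overline f_2$. Then $\overline f\ge\overline f_1$ everywhere, and $\overline f\ge\widetilde W/4$ on $[x_0,1]$. Therefore

$$h^2(\underline f,\overline f)\le\int\frac{(\overline f-\underline f)^2}{\overline f}\le8h^2(\underline f_1,\overline f_1)+8\int_{x_0}^1\frac{(\overline f_2-\underline f_2)^2}{\widetilde W}\le C\gamma^{2k}.$$

There are at most $e^m$ such brackets.

Suppose in addition that, for some $0<b\le1$ and $q>0$,

$$\nu([0,x])\ge bx^q\|\nu\|,\qquad0\le x\le1.\tag{8}$$

Then $w(r)/w(r/4)\le b^{-1}(4/r)^q$. So (6) holds with a number $L$ depending only on $b$ and $q$, and the same argument gives brackets of size $C(k,b,q)m^{-k}$.

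### 2.3 The lower bound

Fix a non-zero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi^{(k)}|\le1$. We use the Varshamov–Gilbert lemma [9, Lemma 4.7]: the cube $\{-1,1\}^N$ contains at least $e^{N/8}$ points, any two of which differ in at least $N/4$ coordinates.

Again let $\varepsilon=1$. Put $\lambda=\min(m,L)$, $N=\lceil16m\rceil$ and $r=1/N$. Let $\nu$ have density $f_0(x)=e^{\lambda x}$. For $x_i=(i-1)r$ and $\omega\in\{-1,1\}^N$, define

$$\phi_i(x)=\tfrac12e^{\lambda x_i/2}\varphi^{(k)}\Big(\frac{x-x_i}r\Big),\qquad f_\omega=f_0+\sum_{i=1}^N\omega_i\phi_i.$$

Then $|f_\omega-f_0|\le\frac12\sqrt{f_0}\le\frac12f_0$. It follows that $h^2(f_\omega,f_0)\le1/4$ and $\|f_\omega-f_0\|\le\frac12\sqrt{e\delta}\le\delta$. Thus $f_\omega\in\mathcal B(\nu;1,\delta)$.

On the other hand,

$$I^k\phi_i(x)=\tfrac12e^{\lambda x_i/2}r^k\varphi\Big(\frac{x-x_i}r\Big),\qquad I^kf_\omega(x)\le\tfrac32\lambda^{-k}e^{\lambda x}.$$

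Since $\lambda r\le1$, each $i$ with $\omega_i\ne\omega_i'$ contributes at least $c\lambda^kr^{2k+1}$ to $h^2(I^kf_\omega,I^kf_{\omega'})$. We obtain at least $e^{2m}$ primitives with mutual distances at least $c\lambda^{k/2}m^{-k}$. We have proved the following result.

**Theorem 3.** *Let $k\ge1$ be an integer, $m\ge1$, $0<\varepsilon^2\le\delta\le\infty$ and $L=\log(e\delta/\varepsilon^2)$. There are constants $c,C>0$, depending only on $k$, with the following properties.*

(i) *For every measure $\nu$ on $[0,1]$,*
$$\log N_{[\cdot]}\big(C\varepsilon\gamma(m,L)^k,\ I^k\mathcal B(\nu;\varepsilon,\delta),\ h\big)\le m.$$

(ii) *For some measure $\nu$, depending on $m$, $\varepsilon$ and $\delta$,*
$$\log N\big(c\varepsilon\gamma(m,L)^k,\ I^k\mathcal B(\nu;\varepsilon,\delta),\ h\big)>m.$$

(iii) *If $\nu$ satisfies (8), then (i) holds with the size $C(k,b,q)\,\varepsilon m^{-k}$.*

**Remark 4.** Since (i) is about brackets and (ii) about balls, the two kinds of entropy have the same worst-case behaviour. Taking $\delta=\varepsilon^2$ shows that the primitives of a total variation ball of radius $\delta$ have $e^m$ brackets of size $C\sqrt\delta\,m^{-k}$. This is a form of [3, Lemma 1(ii)] for non-negative classes that needs no lower bound. Note that (4) was used in the proof, so we have not given a new proof of it.

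## 3 Primitives of an arbitrary class

Let $0<s\le t\le2s$. We say that a class $\mathcal G$ of measures is of *type $(s,t)$* if, for some $K$ and all $0<\varepsilon\le1$,

$$\log N(\varepsilon,\mathcal G,h)\le K\varepsilon^{-1/s},\qquad\log N(\varepsilon,\mathcal G,\|\cdot\|)\le K\varepsilon^{-1/t}.$$

By (2), for probability measures the first bound alone gives type $(s,s)$, and the second alone gives type $(t/2,t)$. No brackets, convexity or smoothness are required of $\mathcal G$. From now on, $\alpha=s+k$.

**Theorem 5.** *Let $\mathcal G$ be a class of measures on $[0,1]$ of type $(s,t)$. For $0<\eta\le1/2$,*

$$\log N_{[\cdot]}(\eta,I^k\mathcal G,h)\le C\eta^{-1/\alpha}\big(\log(1/\eta)\big)^{k/(2\alpha)},\tag{9}$$

*where $C$ depends only on $s,t,k,K$. The logarithmic factor can be omitted if $t=2s$. It can also be omitted if all members of $\mathcal G$ satisfy (8) with the same $b$ and $q$, on which $C$ then also depends.*

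*Proof.* Let $m\ge1$. Intersect a Hellinger cover of radius $m^{-s}$ with a total variation cover of radius $m^{-t}$. This divides $\mathcal G$ into at most $e^{2Km}$ pieces. Each piece lies in $\mathcal B(\nu;2m^{-s},4m^{-t})$, where $\nu$ is any of its members. By Theorem 3(i),

$$\log N_{[\cdot]}\big(Cm^{-\alpha}\{1+(2s-t)\log m\}^{k/2},\ I^k\mathcal G,\ h\big)\le(2K+1)m.$$

Under (8), the factor in braces can be dropped by Theorem 3(iii). It remains to solve for $m$. ∎

We now return to the mixtures (1). Fix $0<a<1$. For a class $\mathcal G$ of probability measures on $[a,1]$, put $\mathcal P_k(\mathcal G)=\{p_G:G\in\mathcal G\}$. Any other compact subinterval of $(0,\infty)$ reduces to this case by scaling. We have

$$p_G(1-z)=I^k\mu_G(z),\tag{10}$$

where $\mu_G$ is the image of $k!\,y^{-k}G(dy)$ under $y\mapsto1-y$. The map $G\mapsto\mu_G$ is Lipschitz for both distances. Thus Theorem 5 holds with $\mathcal P_k(\mathcal G)$ in place of $I^k\mathcal G$, with constants that also depend on $a$. Condition (8) follows, with a different $b$, from

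$$G([1-x,1])\ge bx^q,\qquad0\le x\le1.\tag{11}$$

To see that the logarithm is needed, let $\|\cdot\|_{C^s}$ denote the Hölder norm of order $s$. For integer $s$, this means that the derivative of order $s-1$ is Lipschitz. Let $\mathcal H_{s,t}^B$ be the class of probability densities $g$ on $[a,1]$ with

$$\|\sqrt g\|_{C^s}\le B,\qquad\|g\|_{C^t}\le B.$$

A Hölder ball of order $u$ has entropy $O(\varepsilon^{-1/u})$ in the supremum norm [2, Theorem 2.7.1]. Hence $\mathcal H_{s,t}^B$ is of type $(s,t)$.

**Proposition 6.** *Let $B\ge B_0(s,t,k,a)$ and $0<\kappa\le1/2$. For each sufficiently large integer $m$, put $\lambda=1+(2s-t)\log m$. There are disjoint intervals $R_1,\dots,R_m$ and densities $p_\omega\in\mathcal P_k(\mathcal H_{s,t}^B)$, $\omega\in\{-1,1\}^m$, such that $p_\omega-p_{\omega'}$ vanishes outside the intervals $R_i$ with $\omega_i\ne\omega_i'$. On each of those intervals,*

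$$\int_{R_i}\big(\sqrt{p_\omega}-\sqrt{p_{\omega'}}\big)^2\asymp\kappa^2\lambda^km^{-2\alpha-1},\tag{12}$$

*with constants depending only on $s,t,k,a$.*

*Consequently, for small $\eta$, both the metric and the bracketing entropy of $\mathcal P_k(\mathcal H_{s,t}^B)$ have the order of the right side of (9) if $t<2s$, and the order $\eta^{-1/\alpha}$ if $t=2s$.*

*Proof.* We construct the density $f$ of $\mu_G$ on $[0,T]$, where $T=1-a$. The mixing density is then $g(y)=y^kf(1-y)/k!$. It suffices to bound $\|\sqrt f\|_{C^s}$ and $\|f\|_{C^t}$, because $y^{k/2}$ is smooth on $[a,1]$.

Put $\rho(z)=m^{-s}e^{\lambda z/2}$, so that

$$m^{-s}\le\rho\le\sqrt e\,m^{-t/2}.$$

Every fixed derivative of $\rho$ tends uniformly to zero as $m\to\infty$. Fix a smooth non-zero $\zeta\ge0$ on $[0,T]$ that vanishes on $[0,T/2]$. For large $m$ there is $d_m\in(0,C]$ such that $f_0=(\rho+d_m\zeta)^2$ corresponds to a probability density $g$. Both $\sqrt{f_0}$ and $f_0$ are bounded in every Hölder norm, uniformly in $m$.

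Divide $[T/4,T/2]$ into $m$ cells $[z_i,z_i+r)$, where $r=T/(4m)$. With $\varphi$ as in Section 2.3, define

$$\phi_i(z)=\kappa m^{-s}\rho(z_i)\,\varphi^{(k)}\Big(\frac{z-z_i}r\Big),\qquad f_\omega=f_0+\sum_i\omega_i\phi_i.$$

On these cells $f_0=\rho^2$ and $|\phi_i|\le f_0/2$. Since $\lambda r$ is bounded, $\rho\asymp\rho(z_i)$ on the $i$th cell.

We check smoothness. Consider smooth functions with compact supports in the separate cells, whose $j$th derivatives are $O(m^{j-u})$ for each $j$. Their sum is bounded in $C^u$. Since $m^{-s}\rho\le\sqrt e\,m^{-t}$, this applies to the $\phi_i$ with $u=t$.

For the square root, on the $i$th cell we have

$$\sqrt{f_\omega}-\sqrt{f_0}=\rho\,(\sqrt{1+v}-1),\qquad v=\omega_i\phi_i/\rho^2.$$

Here $|v|\le1/2$ and $|v^{(j)}|\le C_j\theta m^j$, where $\theta=m^{-s}/\rho(z_i)\le1$. By the chain and product rules, the $j$th derivative of $\rho(\sqrt{1+v}-1)$ is $O(\rho(z_i)\theta m^j)=O(m^{j-s})$. This gives the bound in $C^s$.

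Now set $p_\omega(1-z)=I^kf_\omega(z)$, and let $R_i$ be the reflection of the $i$th cell. The function

$$I^k\phi_i(z)=\kappa m^{-s}\rho(z_i)r^k\varphi\big((z-z_i)/r\big)$$

is supported in its cell and has integral zero. So each $p_\omega$ has mass one, as does its mixing density. For $T/4\le z\le T/2$,

$$I^kf_\omega(z)\asymp I^kf_0(z)=\frac{\rho(z)^2}{\lambda^k}\int_0^{\lambda z}\frac{u^{k-1}e^{-u}}{(k-1)!}\,du\asymp\frac{\rho(z_i)^2}{\lambda^k},$$

where $z_i$ is the left end of the cell containing $z$. The last two displays give (12).

By the Varshamov–Gilbert lemma, at least $e^{m/8}$ of the densities $p_\omega$ have mutual distances at least $c\kappa\lambda^{k/2}m^{-\alpha}$. Together with Theorem 5, this proves the last assertion. ∎

**Remark 7.** The sharp power of the logarithm is established here only for $a>0$. The exponent $1/\alpha$, however, persists for bounded mixtures on $(0,1]$. Let $\mathcal G$ be a class of probability measures on $(0,1]$ of type $(s,s)$, with $p_G\le B$ for all $G\in\mathcal G$.

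Consider the members of $\mathcal G$ in a Hellinger ball of radius $\varepsilon=m^{-s}$, with $m$ large, and let $i_0=\lceil\log_2\varepsilon^{-2}\rceil$. By (4), the part of $G$ on $(0,2^{-i_0}]$ gives $e^m$ brackets of size $C\varepsilon m^{-k}$. Each of the $i_0$ remaining dyadic parts is a rescaled copy of the case $a=1/2$. By Theorem 3, it gives $e^{m/i_0}$ brackets of size $C\varepsilon(i_0^{3/2}/m)^k$.

Squared Hellinger sizes are subadditive when brackets are added. Hence (9) holds for $\mathcal P_k(\mathcal G)$ with the logarithm raised to the power $(3k+1)/(2\alpha)$. We do not claim that this power is optimal.

## 4 Rates of convergence in submodels of *k*-monotone densities

Let $X_1,\dots,X_n$ be independent with density $p_0\in\mathcal P_k(\mathcal G)$, where $\mathcal G$ is a class of probability measures on $[a,1]$. The likelihood is bounded, since $p_G\le k/a$. For an arbitrary $\mathcal G$ its supremum need not be attained. We therefore call $\hat p_n\in\mathcal P_k(\mathcal G)$ a *maximum likelihood estimator* if it is measurable and its likelihood is at least half of the supremum.

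We use the following inequality of Wong and Shen [10, Theorem 1].

**Theorem 8.** *There are absolute constants $c_1,\dots,c_4>0$ with the following property. Let $\mathcal P$ be a class of densities containing $p_0$, and let $\eta>0$ satisfy*

$$\int_{\eta^2/2^8}^{\sqrt2\eta}\sqrt{\log N_{[\cdot]}(u/c_3,\mathcal P,h)}\,du\le c_4\sqrt n\,\eta^2.\tag{13}$$

*Then*

$$\mathbb P^*\Big(\sup_{p\in\mathcal P,\ h(p,p_0)\ge\eta}\ \prod_{i=1}^n\frac{p(X_i)}{p_0(X_i)}\ge e^{-c_1n\eta^2}\Big)\le4e^{-c_2n\eta^2}.$$

For $n\ge3$, let $\ell_n=\log n$ if $t<2s$, and $\ell_n=1$ if $t=2s$. Put

$$\eta_n^2=n^{-2\alpha/(2\alpha+1)}\,\ell_n^{\,k/(2\alpha+1)},\qquad\alpha=s+k.$$

**Theorem 9.** *Let $k\ge1$ be an integer, $0<a<1$ and $0<s\le t\le2s$.*

(i) *If $\mathcal G$ is any class of probability measures on $[a,1]$ of type $(s,t)$, then every maximum likelihood estimator satisfies*
$$\sup_{p_0\in\mathcal P_k(\mathcal G)}\mathbb E\,h^2(\hat p_n,p_0)\le C\eta_n^2,$$
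*where $C$ does not depend on $n$. If (11) holds uniformly over $\mathcal G$, then $\ell_n$ can be replaced by $1$.*

(ii) *If $B\ge B_0(s,t,k,a)$, then for all large $n$,*
$$\inf_{\tilde p_n}\ \sup_{p_0\in\mathcal P_k(\mathcal H_{s,t}^B)}\mathbb E\,h^2(\tilde p_n,p_0)\ge c\,\eta_n^2,$$
*where the infimum is over all non-negative estimators.*

**Remark 10.** Two cases deserve mention. In both, $B$ is sufficiently large and the maximum likelihood estimator attains the rate.

If we assume only that $\|\sqrt g\|_{C^s}\le B$, the class is of type $(s,s)$ and contains $\mathcal H_{s,s}^B$. The minimax squared Hellinger risk is then of exact order

$$n^{-\frac{2(s+k)}{2(s+k)+1}}(\log n)^{\frac k{2(s+k)+1}}.$$

If we assume only that $\|g\|_{C^t}\le B$, the class is of type $(t/2,t)$ and contains $\mathcal H_{t/2,t}^B$. The order is then $n^{-(t+2k)/(t+2k+1)}$, with no logarithm.

Letting $t\to0$ in the second exponent gives the squared rate $n^{-2k/(2k+1)}$ obtained in [3] for unrestricted mixing distributions.

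*Proof of Theorem 9.* (i) We may assume that $n$ is large. Since $\alpha>1$, the square root of the entropy bound in Theorem 5 is integrable at zero. For a fixed $D\ge1$, $\eta=D\eta_n$ and large $n$, the left side of (13) is at most

$$C\eta^{1-1/(2\alpha)}\ell_n^{\,k/(4\alpha)}=CD^{-1-1/(2\alpha)}\sqrt n\,\eta^2.$$

So (13) holds if $D$ is large enough. The likelihood ratio of $\hat p_n$ to $p_0$ is at least $1/2$, which exceeds $e^{-c_1n\eta^2}$ for large $n$. Since $h^2\le2$, Theorem 8 gives

$$\mathbb E\,h^2(\hat p_n,p_0)\le\eta^2+8e^{-c_2n\eta^2}\le C\eta_n^2.$$

Under (11), we use the version of Theorem 5 without the logarithm.

(ii) We apply Assouad's argument to the family of Proposition 6, with $m=\lceil(n\ell_n^k)^{1/(2\alpha+1)}\rceil$. Then $\lambda\asymp\ell_n$, and the quantity (12) is of order $\kappa^2/n$. Fix $\kappa$ so small that this quantity lies between $c/n$ and $1/n$.

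Let $\omega$ and $\omega'$ differ only in the $i$th coordinate. The $n$-fold product densities have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. The integral of their minimum is therefore at least $1/8$. For any value of the estimator,

$$\int_{R_i}\big(\sqrt{\tilde p_n}-\sqrt{p_\omega}\big)^2+\int_{R_i}\big(\sqrt{\tilde p_n}-\sqrt{p_{\omega'}}\big)^2\ge\frac c{2n}.$$

Thus the expected losses on $R_i$ under $p_\omega$ and $p_{\omega'}$ add up to at least $c/(16n)$. Averaging over $\omega$ and summing over $i$, we find that the average risk is at least $cm/(32n)$. Finally, $m/n\ge\eta_n^2$. ∎
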